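# Sharp Hölder threshold and complexity of two derivative-free projection methods under the Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Peng and Li proved that two modified Hestenes–Stiefel projection methods satisfy $\liminf\|F(x_k)\|=0$ on solvable, monotone, Lipschitz equations. We determine how much regularity these methods need. If $F$ is continuous, has a Minty solution, and has modulus of continuity $o(r^{\sqrt2-1})$ locally uniformly away from its zeros, then $F(x_k)\to0$. With $O(r^{\sqrt2-1})$ instead, each method can converge to a non-solution, even for the gradient of a strongly convex function on the plane. For $\nu$-Hölder maps with a Minty solution and $\sqrt2-1<\nu\le1$, the worst-case number of iterations needed to reach residual $\varepsilon$ has exact order $\varepsilon^{-2(3+\nu)/(\nu^2+2\nu-1)}$. The lower bound holds in dimension three, for a suitable fixed Hölder constant, and is not claimed for monotone maps. We also find the sharp convergence threshold for general classes of directions that need not be bounded.

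*MSC:* 65H10, 90C25

*Keywords:* Monotone equation; Derivative-free method; Projection method; Hölder continuity; Iteration complexity

## 1. Introduction

This paper concerns the equation

$$F(x)=0, \tag{1.1}$$

with $F:R^n\to R^n$ continuous. The model case is a monotone map, for which $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. When $n$ is large and no Jacobian is available, a standard approach is to search along a conjugate gradient direction $d_k$ and then apply the hyperplane projection of Solodov and Svaiter [1]. Yan, Peng and Li [2] proposed two such methods, with modified Hestenes–Stiefel (MHS) directions modelled on [3,4]. They proved that $\liminf\|F(x_k)\|=0$ if $F$ is monotone, Lipschitz continuous and has a zero.

Weaker hypotheses suffice when the direction is kept under control. For the direction $-F(x_k)$, continuity and a Minty-type condition give convergence [5], and Hölder continuity gives rates [6,7]. Feng et al. [8] gave conjugate gradient projection methods that need no Lipschitz constant, and Ou and Li [9] gave a unified convergence analysis. The usual device is a bound $\|d_k\|\le c\|F(x_k)\|$. Kimiaei et al. [10] enforce it by safeguards and obtain $O(\varepsilon^{-2})$ iterations for monotone Lipschitz maps. Hamiss et al. [11] state a theorem without Lipschitz continuity for a Perry-type direction. Its proof uses boundedness of the directions, which their Lemma 8 derives from a Lipschitz constant.

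The directions of [2] can be unbounded when $F$ is not Lipschitz. To our knowledge, neither their convergence in that case nor their complexity has been determined. We leave both methods unchanged, replace monotonicity by the existence of a Minty solution (Assumption A below), and prove the following.

- The whole residual sequence tends to zero if the modulus of continuity is $o(r^{\sqrt2-1})$, locally uniformly away from the zeros (Theorem 2.1). The $o$ cannot be replaced by $O$, even for strongly monotone gradients (Theorem 3.1).
- For $\nu$-Hölder maps with $\sqrt2-1<\nu\le1$, the methods need $O(\varepsilon^{-2(3+\nu)/(\nu^2+2\nu-1)})$ iterations (Theorem 2.2). This order is attained under Assumption A (Theorem 3.2). For Lipschitz maps it is $\varepsilon^{-4}$.
- The first result extends to directions of any *growth order* $q\ge0$, with a threshold $\nu_q$ that is sharp for every $q>0$. The known theory for bounded directions and continuous maps is the endpoint $q=0$. The methods of [2] have $q=1$.

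The complexity bounds describe these particular methods; other methods, such as those in [6,7,10], have smaller exponents.

Section 2 recalls the algorithms and proves the upper bounds. Section 3 constructs the problems that show their sharpness.

## 2. The algorithms and their convergence

Throughout this section we assume the following.

**Assumption A.** $F$ is continuous, and there is a point $\bar x$ with $F(\bar x)=0$ and
$$F(x)^T(x-\bar x)\ge0,\qquad\forall x\in R^n.$$

Every zero of a monotone or pseudomonotone map has this property.

### 2.1. Algorithm

Write $F_k=F(x_k)$. The following scheme is that of [2].

**Algorithm 2.1.**

Step 0. Choose $x_0$, $\beta>0$, $\sigma>0$ and $\rho\in(0,1)$. Put $\Lambda=\{\beta\rho^l:l=0,1,\dots\}$ and $k=0$.

Step 1. If $F_k=0$, stop. Otherwise choose $d_k$ such that, for a fixed $c_1>0$,
$$F_k^Td_k\le-c_1\|F_k\|^2. \tag{2.1}$$

Step 2. Take the largest $\alpha_k\in\Lambda$ for which $z_k=x_k+\alpha_kd_k$ satisfies
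$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\,\|d_k\|^2. \tag{2.2}$$

Step 3. If $F(z_k)=0$, stop. Otherwise put
$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k), \tag{2.3}$$
increase $k$ by one and return to Step 1.

Step 2 is well defined by (2.1) and continuity. We use the notation
$$s_k=x_{k+1}-x_k,\quad y_k=F_{k+1}-F_k,\quad t_k=\alpha_k\|d_k\|,\quad Y_k=\frac{\|y_k\|}{\|F_k\|t_k}.$$
The vector $w_k$ of [2] can be written as
$$w_k=y_k+\Big(\alpha_k\|F_k\|+\frac{\max\{0,-y_k^Td_k\}}{\|d_k\|^2}\Big)d_k,$$
so that
$$w_k^Td_k=\alpha_k\|F_k\|\,\|d_k\|^2+\max\{0,y_k^Td_k\}. \tag{2.4}$$
Both methods start with $d_0=-F_0$. The *MHS method* continues with
$$d_{k+1}=-F_{k+1}+\frac{(F_{k+1}^Tw_k)d_k-(F_{k+1}^Td_k)w_k}{w_k^Td_k}, \tag{2.5}$$
where $w_k$ may be replaced by $y_k$ in the numerator. The two term, or *TMHS, method* continues with
$$d_{k+1}=-F_{k+1}+\frac{F_{k+1}^Tw_k}{w_k^Td_k}\Big(I-\frac{F_{k+1}F_{k+1}^T}{\|F_{k+1}\|^2}\Big)d_k. \tag{2.6}$$

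We say that directions satisfying (2.1) have *growth order* $q\ge0$ if, for some $c_2$ and all $k$,
$$\|d_0\|\le c_2\|F_0\|,\qquad\|d_{k+1}\|\le c_2\|F_{k+1}\|(1+Y_k)^q. \tag{2.7}$$

**Lemma 2.1.** *The MHS and TMHS directions have growth order $1$, with $c_1=1$ and $c_2=3$.*

**Proof.** The last terms of (2.5) and (2.6) are orthogonal to $F_{k+1}$, which gives (2.1). Let $e=d_k/\|d_k\|$. By (2.4), $w_k^Te\ge\|F_k\|t_k$. Since $w_k$ and $y_k$ have the same component orthogonal to $e$, we get $\|w_k\|/w_k^Te\le1+Y_k$. Substituting in (2.5) or (2.6) gives (2.7). □

Let $R\ge\|x_0-\bar x\|$. The next lemma is the standard estimate of [1,2].

**Lemma 2.2.** *Algorithm 2.1 satisfies $\sigma t_k^2\le\|s_k\|\le t_k$ and*
$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2-\|s_k\|^2-2\|s_k\|\frac{F(z_k)^T(z_k-\bar x)}{\|F(z_k)\|}. \tag{2.8}$$
*Hence $\|x_k-\bar x\|$ is nonincreasing, $t_k\le1/\sigma$ at every completed iteration, and $\sum\|s_k\|^2\le R^2$. In an infinite run, $t_k\to0$.*

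**Proof.** We have $\|s_k\|=-\alpha_kF(z_k)^Td_k/\|F(z_k)\|$, so the two inequalities follow from (2.2) and the Cauchy–Schwarz inequality. For (2.8), expand $\|(x_{k+1}-\bar x)-s_k\|^2$ and use $F(z_k)^T(x_{k+1}-z_k)=0$. The rest follows from Assumption A. □

Let $\Omega$ be the closed ball with centre $\bar x$ and radius $R+1/(\rho\sigma)$, and let $M=\max_\Omega\|F\|$. Define
$$\omega(x,r)=\max_{\|x'-x\|\le r}\|F(x')-F(x)\|,\qquad W_k=\omega(x_k,t_k/\rho)+\max\Big\{\frac1{\beta c_1},\frac{\sigma M}\rho\Big\}t_k.$$

**Lemma 2.3.** *At every completed iteration,*
$$c_1\|F_k\|^2\le W_k\|d_k\|,\qquad\|F_k\|\,\|s_k\|\le3t_kW_k. \tag{2.9}$$

**Proof.** Let $e=d_k/\|d_k\|$ and $a=-F_k^Te$. Then $c_1\|F_k\|^2/\|d_k\|\le a\le\|F_k\|$. If $\alpha_k=\beta$, it follows that $t_k\ge\beta c_1\|F_k\|\ge\beta c_1a$. Otherwise the point $z'=x_k+t_ke/\rho\in\Omega$ was rejected, so
$$a=(F(z')-F_k)^Te-F(z')^Te\le\omega(x_k,t_k/\rho)+\sigma Mt_k/\rho.$$
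In both cases $a\le W_k$, which proves the first inequality. Next,
$$\|F(z_k)\|\,\|s_k\|=-t_kF(z_k)^Te\le t_k(a+\omega(x_k,t_k))\le2t_kW_k.$$
Adding $\|F_k-F(z_k)\|\,\|s_k\|\le t_kW_k$ proves the second. □

The second inequality in (2.9) is the main point. Away from the zeros, a short trial step produces a much shorter projection step, and this limits the length of the next direction.

### 2.2. Global convergence

For $q\ge0$, let $\nu_q$ be the unique root in $[0,1)$ of
$$\nu=q(1-\nu-\nu^2). \tag{2.10}$$
Thus $\nu_0=0$, $\nu_1=\sqrt2-1$ and $\nu_2=1/2$. Note that $\nu_q^2+\nu_q<1$.

**Theorem 2.1.** *Let Assumption A hold and let the directions have growth order $q$. Suppose that $\omega(x,r)=o(r^{\nu_q})$ as $r\to0$, uniformly on compact subsets of $\{x:F(x)\ne0\}$. Then Algorithm 2.1 stops at a zero, or*
$$\lim_{k\to\infty}\|F_k\|=0.$$
*In the latter case, if $F$ is pseudomonotone, $\{x_k\}$ converges to a zero. For the MHS and TMHS methods these conclusions hold with $\nu_q=\sqrt2-1$.*

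**Proof.** Suppose the run is infinite. Write $\nu=\nu_q$ and fix $\varepsilon>0$. We claim that, for all large $k$,
$$\min\{\|F_k\|,\|F_{k+1}\|\}\ge\varepsilon\quad\Longrightarrow\quad t_{k+1}>2t_k. \tag{2.11}$$
Suppose this fails along a subsequence. The set $\{x\in\Omega:\|F(x)\|\ge\varepsilon\}$ is compact and $t_k\to0$. So both $W_k$ and $W_{k+1}$ are $o(t_k^\nu)$ along the subsequence. By (2.9),
$$\|s_k\|=O(t_k^{1+\nu}),\qquad\|y_k\|=O(t_k^{\nu+\nu^2}),\qquad1+Y_k=O(t_k^{\nu^2+\nu-1}).$$
Now (2.7), (2.9) and (2.10) give
$$c_1\varepsilon\le c_2W_{k+1}(1+Y_k)^q=o\big(t_k^{\nu+q(\nu^2+\nu-1)}\big)=o(1).$$
This contradiction proves (2.11).

Take a large $k$ with $\|F_k\|\ge\varepsilon$. Since $\{t_j\}$ is bounded, (2.11) shows that there is a first $m>k$ with $\|F_m\|<\varepsilon$. It also gives
$$\|x_m-x_k\|\le\sum_{j=k}^{m-1}t_j\le2t_{m-1}\le2\sup_{j\ge k}t_j.$$
The right side tends to zero, and $F$ is uniformly continuous on $\Omega$. Hence $\limsup\|F_k\|\le\varepsilon$ for every $\varepsilon>0$.

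Every cluster point is therefore a zero. If $F$ is pseudomonotone, we may take such a point as $\bar x$ in Lemma 2.2, and the whole sequence converges to it. □

For $\sqrt2-1<\nu\le1$, put
$$\Delta=\nu^2+2\nu-1\in(0,2],\qquad p=\frac{3+\nu}{\Delta}.$$

**Theorem 2.2.** *Let Assumption A hold, and let $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ on $\Omega$, where $\sqrt2-1<\nu\le1$. Let the directions have growth order $1$, as in the MHS and TMHS methods. For $0<\varepsilon\le1$, Algorithm 2.1 finds a point with residual at most $\varepsilon$ within $C\varepsilon^{-2p}$ iterations. The constant $C$ depends only on $L,R,\nu,\beta,\sigma,\rho,c_1,c_2$.*

**Proof.** Below, $C$ and $C'$ denote constants of this kind. Since $M\le L(R+1/(\rho\sigma))^\nu$ and $t_k\le1/\sigma$, we have $W_k\le Ct_k^\nu$. Suppose that iterations $0,\dots,N$ are completed and that $\|F_k\|>\varepsilon$ for $k\le N$. By (2.7) and (2.9), for $k<N$,
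$$\varepsilon\le Ct_0^\nu,\qquad\varepsilon\le Ct_{k+1}^\nu(1+Y_k),\qquad\varepsilon\|s_k\|\le Ct_k^{1+\nu}.$$
Using also $\sigma t_k^2\le\|s_k\|$, we obtain
$$\Big(\frac{t_k}{t_{k+1}}\Big)^\nu\le C\frac{t_k^\nu}{\varepsilon}+C\frac{\|s_k\|^\nu}{\varepsilon^2t_k^{1-\nu}}\le C\frac{\|s_k\|^{\nu/2}}{\varepsilon}+C\Big(\frac{\|s_k\|^\Delta}{\varepsilon^{3+\nu}}\Big)^{1/(1+\nu)}.$$
Put $u_k=\|s_k\|/\varepsilon^p$. Since $p\nu\ge2$, the right side is at most $C(u_k^{\nu/2}+u_k^{\Delta/(1+\nu)})$. Both exponents lie in $(0,1]$, so this is at most $\frac12+C'u_k^2$. The inequality $\log x\le x-1$ now gives
$$\nu\log(t_k/t_{k+1})\le-\tfrac12+C'\varepsilon^{-2p}\|s_k\|^2.$$
Summing over $k<N$ and using Lemma 2.2, we get
$$N/2\le C'R^2\varepsilon^{-2p}+\nu\log(t_N/t_0)\le C'R^2\varepsilon^{-2p}+\log(C/\varepsilon).\qquad\square$$

**Remark 2.1.** Both proofs remain valid if the line search at iteration $k$ starts from any $\beta_k\ge\beta$. They therefore cover the safeguarded spectral choice used in the experiments of [2].

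## 3. Worst-case problems

In this section we construct two problems on which the preceding theorems are sharp. The parameters $\beta,\sigma,\rho$ are arbitrary and fixed.

We use the Poincaré–Miranda theorem [12]: a continuous map from a box in $R^m$ to $R^m$ has a zero if, for each $j$, its $j$th component is nonnegative on one of the two faces normal to the $j$th axis and nonpositive on the other.

We also need a planar form of the updates. Let $F_k,F_{k+1}$ lie in a plane $\Pi$ through the origin. Let $J$ be a rotation of $\Pi$ by $\pi/2$, put $\det(u,v)=(Ju)^Tv$, and let $\hat d_k$ be the projection of $d_k$ onto $\Pi$. By (2.5) and (2.6), the projection of $d_{k+1}$ is $-F_{k+1}+\tau_{k+1}JF_{k+1}$, where
$$\tau_{k+1}=\frac{\det(y_k,\hat d_k)}{w_k^Td_k}\ \ \text{(MHS)},\qquad\tau_{k+1}=\frac{F_{k+1}^Tw_k}{w_k^Td_k}\,\frac{\det(F_{k+1},\hat d_k)}{\|F_{k+1}\|^2}\ \ \text{(TMHS)}. \tag{3.1}$$
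The component of the direction orthogonal to $\Pi$ is multiplied by $F_{k+1}^Ty_k/w_k^Td_k$ for MHS, and by $F_{k+1}^Tw_k/w_k^Td_k$ for TMHS.

In particular, given $F_1$ and $m\ge0$, define $F_0$ by $F_1=F_0+mJF_0$. Then $t_0=\alpha_0\|F_1\|/\sqrt{1+m^2}$ and
$$\tau_1=\frac m{t_0}\ \ \text{(MHS)},\qquad\tau_1=\frac m{t_0}\,\frac{m^2-t_0}{1+m^2}\ \ \text{(TMHS)}. \tag{3.2}$$

### 3.1. Failure at the critical exponent

**Problem 1.** Let $0<\nu<1$, $\theta=\rho^{\nu/2}$ and $[a]^\nu=\operatorname{sgn}(a)|a|^\nu$. For a small $h>0$ such that $h^{1+1/\nu}$ is an integer power of $\rho$, put
$$G(a,b)=\Big(1+a+\frac{\beta^{1-\nu}}{h(1-\theta)^\nu}[a]^\nu,\ \ b+\frac\theta{\beta^\nu}[b]^\nu\Big).$$

This map is the gradient of a strongly convex function and is $\nu$-Hölder on bounded sets.

**Theorem 3.1.** (a) *For each of the MHS and TMHS methods there are a point $x_0\in R^2$ and a strongly convex function, whose gradient $F$ is $(\sqrt2-1)$-Hölder on bounded sets, such that $x_k\to0$ and $F_k\to(1,0)$.*

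(b) *For every $q>0$, the same holds with exponent $\nu_q$ for Algorithm 2.1 with some directions of growth order $q$.*

**Proof.** *Step 1: a family of candidate orbits.* Let $\ell(T)=1-\theta T^{1+\nu}$, and choose $\kappa>1$ with $\ell(\kappa)>0$. For $k\ge1$ take unknowns
$$(u_k,v_k,T_k)\in[-\gamma,\gamma]^2\times[1/\kappa,\kappa],$$
and put
$$\xi_k=\ell(T_k)+u_k,\qquad\eta_k=\theta T_k^\nu\ell(T_k)+v_k,\qquad X_k=\big(\xi_k/(1-\theta)\big)^\nu.$$
Here $\gamma>0$ is so small that $\xi_k,\eta_k>0$ on the box and
$$\ell(\kappa)+\gamma<1-\theta<\ell(1/\kappa)-\gamma. \tag{3.3}$$
With $\delta_k=h^{k+2}$ and $\iota_k=(-1)^{k+1}$, define
$$\alpha_k=\beta\delta_k^{1+1/\nu}\in\Lambda,\qquad x_k=\alpha_k(\xi_k,\iota_k\delta_k\eta_k),\qquad d_k=-G(x_k)+\frac{\iota_kT_k}{\delta_k}JG(x_k),$$
where $J(a,b)=(-b,a)$.

All asymptotic estimates below are for $h\to0$, uniformly in $k$ and in the unknowns. We drop the index $k$ from scalars. Direct substitution gives
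$$G(x_k)=(1,0)+\Big(\frac\beta h\delta^{1+\nu}(X+o(1)),\ \iota\delta^{1+2\nu}(\theta\eta^\nu+o(1))\Big), \tag{3.4}$$
$$d_k=\big(-1+o(1),\ \iota\delta^{-1}(T+o(1))\big).$$
Since $\delta_{k+1}=h\delta_k$, the vector $-y_k=G(x_k)-G(x_{k+1})$ has the same expansion as the last term of (3.4).

*Step 2: the line search and the projection.* For $r\in\{1,1/\rho\}$,
$$G(x_k+r\alpha d_k)=\big(1+o(1),\ \iota\delta(\theta r^\nu T^\nu+o(1))\big),$$
and therefore
$$-G(x_k+r\alpha d_k)^Td_k=1-\theta r^\nu T^{1+\nu}+o(1).$$
For $r=1$ this is at least $\ell(\kappa)+o(1)$, while the right side of (2.2) is $O(\delta^{1/\nu-1})$. For $r=1/\rho$ it is negative, because $\theta\rho^{-\nu}T^{1+\nu}\ge1/(\theta\kappa^{1+\nu})>1$. By monotonicity it is negative for all larger steps too. Thus the line search returns $\alpha_k$.

The projection (2.3) produces the point
$$\alpha\big(u_k+o(1),\ \iota\delta(v_k+o(1))\big).$$
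Since $\alpha_{k+1}/\alpha_k=o(1)$, this point equals $x_{k+1}$ exactly when two equations of the form
$$u_k+o(1)=0,\qquad v_k+o(1)=0 \tag{3.5}$$
hold.

*Step 3: the next direction.* For (a), take $\nu=\sqrt2-1$, so that $1/\nu=2+\nu$. As $\delta^{1-\nu}/h\to0$, we have
$$y_k^Td_k=-\delta^{2\nu}(\theta\eta^\nu T+o(1))<0.$$
Consequently $w_k=y_k+O(\delta^{2+2\nu})d_k$, and
$$w_k^Td_k=\beta\delta^{1+\nu}(T^2+o(1)),\qquad G(x_{k+1})^Tw_k=-\frac\beta h\delta^{1+\nu}(X+o(1)),$$
$$\det(y_k,d_k)=-\iota\frac\beta h\delta^\nu(XT+o(1)),\qquad\det(G(x_{k+1}),d_k)=\frac\iota\delta(T+o(1)).$$
Both formulas in (3.1) give $\tau_{k+1}=\iota_{k+1}\delta_{k+1}^{-1}(X_k/T_k+o(1))$. So the method produces our $d_{k+1}$ exactly when an equation of the form
$$T_{k+1}-X_k/T_k+o(1)=0 \tag{3.6}$$
holds. By (3.3), for small $h$ its left side is positive at $T_k=\kappa$ and negative at $T_k=1/\kappa$.

Equations (3.5) and (3.6) are continuous in the unknowns with indices $k$ and $k+1$, and involve no others. Fix a small $h$. For each $N$, freeze the unknowns with index $N+1$ and solve the equations for $k\le N$ by the Poincaré–Miranda theorem. A diagonal subsequence as $N\to\infty$ solves all of them. We obtain an exact orbit from $(x_1,d_1)$ with $x_k\to0$.

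For (b), take $\nu=\nu_q$ and $T_k=1$, and solve only (3.5). With $h$ fixed, (3.4) and (2.10) give
$$Y_k\ge c\delta_k^{1+\nu-1/\nu}=c\delta_k^{-1/q},\qquad\|d_{k+1}\|\le C/\delta_k.$$
These directions have growth order $q$. Taking $F=G$ and starting at $x_1$ proves (b).

*Step 4: the first iteration in (a).* It remains to reach $(x_1,d_1)$ from $d_0=-F_0$. Put $F_1=G(x_1)$, and choose $\alpha_0\in\Lambda$ with $3\le\alpha_0T_1/\delta_1<3/\rho$. By the intermediate value theorem, (3.2) gives $\tau_1=T_1/\delta_1$ for some $m\in[1,\bar m]$, where $\bar m$ depends only on $\rho$. With the corresponding $F_0$, put $E=\|F_0\|^2/2$ and
$$g=\tfrac12(F_0-JF_0),\quad x_0=x_1+\alpha_0g,\quad z_0=x_0-\alpha_0F_0,\quad z'=x_0-\alpha_0F_0/\rho.$$
Since $\alpha_0\asymp h^3$ and $3\nu>1$, we have $G=F_1+o(1)$ at these three points. Hence
$$p_1:=F_0-G(x_0)=-mJF_0+o(1),$$
$$p_2:=g-G(z_0)-p_1=-\tfrac12(F_0+JF_0)+o(1).$$
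Up to $o(1)$, the function $p_1^Tx/\alpha_0$ equals $mE$ at $x_0,z_0,z'$, and $p_2^Tx/\alpha_0$ equals $0,E,E/\rho$ there, respectively. Both functions are $o(1)$ at all points used in Steps 1–3, because those points have norm $O(\delta_1^{2+\nu})$.

Define
$$F(x)=G(x)+\chi_1(p_1^Tx/\alpha_0)\,p_1+\chi_2(p_2^Tx/\alpha_0)\,p_2,$$
where $\chi_1,\chi_2$ are nondecreasing Lipschitz functions that vanish on $(-\infty,E/3]$. Take $\chi_1=1$ on $[2E/3,\infty)$ and $\chi_2(p_2^Tz_0/\alpha_0)=1$. Since $p_2^Td_0=E+o(1)>0$, we can take $\chi_2(p_2^Tz'/\alpha_0)$ so large that $F(z')^Td_0>0$.

The added terms are Lipschitz gradients of convex functions, and they vanish at the points used in Steps 1–3. So $F$ is still monotone and the orbit from $(x_1,d_1)$ is unchanged. Moreover $F(x_0)=F_0$, $F(z_0)=g$ and $-g^Td_0=\|g\|^2=E$. Hence the first line search returns $\alpha_0$, the projection gives $x_1$, and (3.2) gives $d_1$. □

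### 3.2. Sharpness of the complexity bound

Identify $R^3$ with $\mathbb C\times R$ and write $x=(v,b)$. We call $b$ the *height* of $x$, and put $e_3=(0,1)$.

**Problem 2.** Let $\sqrt2-1<\nu\le1$, let $\varepsilon>0$ be small, and put $\lambda_*=\varepsilon^{1/\Delta}$. For constants $K_1,K_2$ to be chosen, define the following.

- $\lambda(r)=\lambda_*$ for $r\le3$ and $\lambda(r)=\varepsilon^{1/2}$ for $r\ge4$, with $\log\lambda$ affine on $[3,4]$. Also $H(r)=\lambda(r)^{2+\nu}$.
- $\Phi(r)=\pi/2-K_1\lambda_*^{3+\nu}$ for $r\le2$ and $\Phi(r)=\pi/4$ for $r\ge3$, with $\Phi$ affine on $[2,3]$. Also $V(v)=e^{\mathrm i\Phi(|v|)}v/\max\{1,|v|\}$.
- $Q$ is a fixed integer power of $1/\rho$ with $\rho Q<Q-2$, and $Z=[0,\rho^{-1/2}]\cup[Q-2,Q-\rho/2]$.

Put
$$P(v,b)=\Big(\varepsilon V(v),\ K_2\operatorname{sgn}(b)\operatorname{dist}\big(|b|,H(|v|)Z\big)^\nu\Big).$$

For small $\varepsilon$, the map $V$ is bounded by $1$ and Lipschitz with an absolute constant, and $H$ has Lipschitz constant $o(1)$. So $P$ is $\nu$-Hölder uniformly in $\varepsilon$. It also satisfies $P(x)^Tx\ge0$ and $P(0)=0$.

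**Theorem 3.2.** *Fix $\sqrt2-1<\nu\le1$ and either the MHS or the TMHS method. There are $L,c>0$ with the following property. For every small $\varepsilon>0$ there exist a map $F:R^3\to R^3$, $\nu$-Hölder with constant $L$ and satisfying Assumption A with $\bar x=0$, and a point with $\|x_0\|\le5$, such that*
$$\|F_k\|>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-2p}.$$

**Proof.** We build an orbit that spirals slowly in the plane $b=0$, using the values of $P$ at trial points and choosing the values $F_k$ at even $k$ ourselves. We then modify $P$ to take those values. Asymptotic estimates are for $\varepsilon\to0$, uniformly along the orbit.

Let $a(r)$ be the largest element of $\Lambda$ with $\varepsilon a(r)\le\lambda(r)^{3+\nu}$. It is nondecreasing in $r$, it is $o(1)$, and $\varepsilon a(r)\asymp\lambda(r)^{3+\nu}$.

For odd $k$ we maintain the state
$$x_k=(v_k,0),\quad F_k=P(x_k),\quad d_k=-F_k\pm\frac\varepsilon\delta e_3,\quad\alpha_k=a(r),\quad\delta=\frac{\varepsilon a(r)}{H(r)}, \tag{3.7}$$
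where $r=|v_{k-2}|$ for $k\ge3$, and $v_1=r=4$ for $k=1$. Write $t=H(r)$, $s=t\delta=\varepsilon\alpha_k$ and $\eta=t/\delta$. Then
$$\delta\asymp\lambda(r),\qquad s=\eta\delta^2\asymp\delta^{3+\nu},\qquad t^\nu/\delta\ge\varepsilon,\qquad\varepsilon\eta=O(s^\nu). \tag{3.8}$$
The last two relations follow from $\lambda(r)^\Delta\ge\varepsilon$.

The steps will have length $O(s)$ and, by (2.8), will decrease $|v_k|$. Since $\log\lambda$ has slope $O(\log(1/\varepsilon))$, the value of $\lambda$ changes by a factor $1+o(1)$ over a bounded number of steps. Thus $\mu:=a(|v_k|)/\alpha_k\in\{\rho,1\}$, and the value of $\delta$ required at index $k+2$ is $(\mu+o(1))\delta$.

*Step 1: two iterations restore (3.7).* Rotate coordinates so that $V(v_k)=1$. Put $\alpha_{k+1}=Q\alpha_k\in\Lambda$ and
$$F_{k+1}=\big(\varepsilon(1-\xi\eta)e^{\mathrm ius},0\big),\qquad(\xi,u)\in[1,2Q/\rho]\times[-U,U].$$
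For the moment, perform the two projections with the planar part of $P(z_j)$, and put $F_{k+2}=P(x_{k+2})$. Step 2 will show that $P(z_j)$ has height zero. Write $\Gamma=\xi/(1+\xi)$.

In the first update, $y_k=\varepsilon(-\xi\eta+\mathrm ius+o(s))$ and $\hat d_k=-\varepsilon$. So $y_k^Td_k>0$, $w_k=y_k+sd_k$ and
$$w_k^Td_k=\varepsilon^2\eta(1+\xi+o(1)).$$
Both methods multiply the height of the direction by $-\Gamma+o(1)$. By (3.1),
$$\tau_{k+1}=\delta^2\Big(\frac u{1+\xi}+o(1)\Big)\ \ \text{(MHS)},\qquad\tau_{k+1}=-s(\Gamma u+o(1))\ \ \text{(TMHS)}.$$
The two projection steps are $-s(1+o(1))$ and $-Qs(1+o(1))$. Therefore $V(v_{k+2})=e^{\mathrm i\varphi s}$, where $\varphi$ is continuous in $(\xi,u)$ and $|\varphi|\le C_1$. The constant $C_1$ does not depend on $U,K_1,K_2$.

In the second update, after a further rotation by $e^{-\mathrm ius}$,
$$y_{k+1}=\varepsilon\big(\xi\eta+\mathrm i(\varphi-u)s+o(s)\big),\qquad\hat d_{k+1}=\varepsilon(1-\xi\eta)(-1+\mathrm i\tau_{k+1}).$$
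Now $y_{k+1}^Td_{k+1}<0$, $w_{k+1}=y_{k+1}+O(s)d_{k+1}$ and
$$w_{k+1}^Td_{k+1}=\varepsilon^2\eta(Q\Gamma^2+o(1)).$$
Both methods multiply the height by $\xi/(Q\Gamma^2)+o(1)$. The product of the two factors is $-(1+\xi)/Q+o(1)$.

State (3.7) is restored if the height has the required size and the determinant in (3.1) for $\tau_{k+2}$ vanishes. After scaling, these are two continuous equations of the form
$$\frac{1+\xi}Q-\frac1\mu+o(1)=0,\qquad(1\mp\Gamma)u-\varphi+o(1)=0,$$
with the upper sign for MHS. Take $U=2C_1(1+2Q/\rho)$. The first left side changes sign between the two $\xi$-faces, and the second between the two $u$-faces. The Poincaré–Miranda theorem gives a solution. At that solution $Q\Gamma=Q-\mu+o(1)$, so the heights of $z_k$ and $z_{k+1}$ have absolute values $t$ and $(Q-\mu+o(1))t$.

*Step 2: the line searches.* Let $j\in\{k,k+1\}$, and consider a trial point $(v,b)=x_j+\rho^{-l}\alpha_jd_j$ with $l\ge0$. Then $|v-v_j|=O(\delta|b|)$, and hence $H(|v|)=t+o(|b|)$.

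The numbers $1$ and $Q-\mu$ are interior to $Z$. So for $l=0$ we have $P(v,b)=(\varepsilon V(v),0)$. The two sides of (2.2) are $\varepsilon^2(1+o(1))$ and $O(\varepsilon^2\eta)$, and the step is accepted.

For $l\ge1$, the numbers $\rho^{-l}$ and $(Q-\mu)\rho^{-l}$ lie outside $Z$, by the choice of $Q$. Thus $\operatorname{dist}(|b|,H(|v|)Z)\ge c|b|\ge ct$. By (3.8),
$$P(v,b)^Td_j\ge-2\varepsilon^2+c'K_2\varepsilon t^\nu/\delta>0$$
for a large fixed $K_2$. All these steps are rejected. Note also that every trial point satisfies $|b|\ge H(|v|)/2$.

*Step 3: the number of iterations.* Continue until the first odd $N$ with $|v_N|<3/2$. This index exists by (2.8), since $\|s_j\|\ge c\lambda_*^{3+\nu}$. While $|v_j|\le7/4$, both $\|s_j\|$ and $P(z_j)^Tz_j/\|P(z_j)\|$ are $O(\lambda_*^{3+\nu})=O(\varepsilon^p)$. By (2.8), each such iteration decreases $|v_j|^2$ by $O(\varepsilon^{2p})$. Hence $N\ge c\varepsilon^{-2p}$.

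*Step 4: separation of the iterates.* We claim that
$$\|x_j-x_l\|\ge c\|s_j\|,\qquad1\le j<l\le N. \tag{3.9}$$
If $|v_j|\ge5/2$, then $\Phi\le3\pi/8+o(1)$ at $z_j$. So (2.8) gives $\|x_j\|^2-\|x_l\|^2\ge c\|s_j\|$, which suffices because both norms are at most $4$.

If $|v_j|<5/2$, the steps $s_j,\dots,s_{l-1}$ have comparable lengths. If their total length is below a small constant, they all make an angle at most $\pi/3$ with $-V(v_j)$, and $\|x_j-x_l\|\ge\|s_j\|/2$. Otherwise the sum of their squared lengths is at least $c\|s_j\|$, and (2.8) applies again. This proves (3.9).

We also have $\|s_l\|\le2Q\|s_j\|$ for $j<l<N$. So, for a small fixed $c_0\le1$, the balls of radius $c_0\|s_j\|$ about the $x_j$ with even $j\ge2$ are disjoint and contain no other iterate. They lie in $\{|b|<H(|v|)/2\}$, so they contain none of the trial points of Step 2. At their centres, (3.8) gives
$$\|F_j-P(x_j)\|=O(\varepsilon\eta)=O(\|s_j\|^\nu).$$

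On such a ball, the angle between $F_j$ and $(v,0)$ is $\Phi(|v_{j-1}|)+O(s)$, with a constant independent of $K_1$. If $|v_{j-1}|\ge5/2$, this angle is acute. Otherwise $s\le\lambda_*^{3+\nu}$, and it is acute for a large fixed $K_1$. Thus $F_j^Tx\ge0$ on the ball.

*Step 5: the first iteration.* At $k=1$ we have $F_1=(\varepsilon e^{\mathrm i\pi/4},0)$ and $\delta\asymp\varepsilon^{1/2}$. Apply (3.2) with $\alpha_0=\beta$ in the plane spanned by $F_1$ and $e_3$. We have $\tau_1=0$ at $m=0$, and $\tau_1\asymp1/\varepsilon$ for each fixed $m>0$. Hence $\tau_1=1/\delta$ for some $m=o(1)$, and then $F_0=F_1+o(\varepsilon)$. Put
$$g=(\varepsilon e^{\mathrm i\pi/8},0),\qquad x_0=x_1+\beta\frac{g^TF_0}{\|g\|^2}g,\qquad z_0=x_0-\beta F_0.$$
If $F(x_0)=F_0$ and $F(z_0)=g$, the two sides of (2.2) have orders $\varepsilon^2$ and $\varepsilon^3$. The step $\beta$ is then accepted, and the method arrives at (3.7).

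The real parts of the planar coordinates of $x_0$ and $z_0$ are
$$4+\beta\varepsilon(\cos^2(\pi/8)+o(1))\qquad\text{and}\qquad4+\beta\varepsilon(\sin^2(\pi/8)+o(1)).$$
So, for a small fixed $c$, the balls of radius $c\varepsilon$ about these points are disjoint and lie in $\{|v|\ge4+c\varepsilon,\ |b|=O(\varepsilon)\}$. They miss the later iterates and the balls of Step 4, whose radii are $o(\varepsilon)$. They also miss the later trial points, for which $|v|\le4+o(|b|)$. The values $F_0$ and $g$ differ from $P$ at the centres by $O(\varepsilon^\nu)$, and have positive inner product with every point of their balls.

*Step 6: definition of $F$.* Each ball from Steps 4 and 5 has a centre $x^\circ$, a radius $r^\circ$ and a prescribed value $f^\circ$. On it put
$$F=P+\chi\,(f^\circ-P),\qquad\chi(x)=\max\{0,1-\|x-x^\circ\|/r^\circ\},$$
and put $F=P$ outside the balls. On each ball $F$ is a convex combination of $P$ and $f^\circ$, so Assumption A holds.

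On each ball we also have $\|f^\circ-P\|=O((r^\circ)^\nu)$, while $|\chi(x)-\chi(x')|\le(\|x-x'\|/r^\circ)^\nu$. So each correction is $\nu$-Hölder with a constant independent of $\varepsilon$. Their supports are disjoint, so the same is true of $F$.

The method applied to $F$ follows the constructed orbit, and $\|F_k\|=(1+o(1))\varepsilon$ for all $k\le N$. Carrying out the construction with $2\varepsilon$ in place of $\varepsilon$ completes the proof. □

**Remark 3.1.** Theorem 3.1 shows that the threshold $\sqrt2-1$ is exact for monotone maps as well as under Assumption A. Theorem 3.2 shows that the exponent $2p$ is exact under Assumption A only. We do not determine whether monotonicity lowers it.
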